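# AN ELEMENTARY PROOF OF THE TRACE RATIO THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A,B$ be real symmetric $n\times n$ matrices such that $\mathrm{Tr}[V^TBV]>0$ whenever $V$ has $p$ orthonormal columns. The maximum of $\mathrm{Tr}[V^TAV]/\mathrm{Tr}[V^TBV]$ over such $V$ is the only root of $f(\rho)$, the sum of the $p$ largest eigenvalues of $A-\rho B$. This note derives that fact, the description of the maximizers, and the one-sided derivatives of $f$ from a single sum-of-squares identity. The proof needs only the spectral theorem and the intermediate value theorem, and it treats simple and multiple eigenvalues together. It gives the exact conditions under which the uniqueness and differentiability statements of Ngo, Bellalij and Saad hold. It also shows that the values produced by their Newton iteration, with exact eigenvectors, converge quadratically without any assumption of an eigenvalue gap.

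**Key words.** Trace ratio, Sums of eigenvalues, Orthogonal projectors, Newton's method.

## 1. Introduction

Linear discriminant analysis and related methods look for a subspace in which classes of data are far apart while each class stays concentrated. Measuring both effects by traces leads to the problem

$$\max_{V\in\mathbb R^{n\times p},\ V^TV=I}\ \frac{\mathrm{Tr}[V^TAV]}{\mathrm{Tr}[V^TBV]}. \tag{1.1}$$

Ngo, Bellalij and Saad [9] analyze it through the function

$$f(\rho)=\text{sum of the $p$ largest eigenvalues of } G(\rho)\equiv A-\rho B. \tag{1.2}$$

Their main result, which we call the trace ratio theorem, consists of Proposition 3.2, equation (4.1), Lemma 4.1 and Proposition 4.4 of [9]. It assumes that $B$ is positive semi-definite with rank greater than $n-p$. It asserts that $f$ decreases strictly, that its root $\rho_*$ is the maximum (1.1), and that leading eigenvectors of $G(\rho_*)$ give a maximizer, unique up to a change of basis. It also asserts that

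$$f'(\rho)=-\mathrm{Tr}[V(\rho)^TBV(\rho)], \tag{1.3}$$

where $V(\rho)$ holds $p$ leading orthonormal eigenvectors of $G(\rho)$. This formula identifies the usual iteration for (1.1) as Newton's method.

Uniqueness and (1.3) can both fail when the $p$-th and $(p+1)$-st eigenvalues coincide, as an example in Section 3 shows. Propositions 3.1 and 4.2 below prove these two assertions in every case in which they are true, and prove the others as stated.

Most of the work in [9] goes into (1.3), which is obtained by differentiating eigenvectors or a contour integral. A recent extension to tensors [13] also differentiates eigenvectors. A shorter known route combines compactness, Fan's maximum principle [5], Dinkelbach's reduction [4], and Danskin's theorem on the derivative of a maximum [3]. The purpose of this note is to show that *the computation which proves Fan's principle is enough, provided its remainder term is kept*. That remainder is a sum of squares, and (1.3) follows by completing each square. Section 4.4 compares the arguments and credits their ingredients.

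All matrices are real, $A$ and $B$ are symmetric, and $1\le p\le n$. We write $\mathcal P$ for the set of orthogonal projectors of rank $p$, that is, the matrices $Q=VV^T$ with $V$ as in (1.1). The projector $Q$ determines $V$ up to an orthogonal transformation of its columns. With

$$a(Q)=\mathrm{Tr}[AQ],\qquad b(Q)=\mathrm{Tr}[BQ],$$

problem (1.1) is to maximize $a/b$ over $\mathcal P$.

## 2. Preliminaries

Let $G$ be symmetric, with eigenvalues $\mu_1\ge\cdots\ge\mu_n$. Call $P\in\mathcal P$ *dominant for $G$* if it projects onto $\mathrm{span}(u_1,\dots,u_p)$ for some orthonormal basis with $Gu_i=\mu_iu_i$.

Equivalently, $P\in\mathcal P$ is the identity on the eigenspaces with eigenvalue above $\mu_p$ and zero on those with eigenvalue below $\mu_p$. Indeed, such a $P$ preserves the remaining eigenspace, where we may choose a basis adapted to it. In particular, the dominant projector is unique exactly when $p=n$ or $\mu_p>\mu_{p+1}$.

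The following lemma is Fan's principle with its remainder written out.

**Lemma 2.1.** *Let $u_1,\dots,u_n$ and $P$ be as above, let $Q\in\mathcal P$, and put*

$$x_{ij}=u_i^T(P-Q)u_j,\qquad w_{ij}=\tfrac12\big(|\mu_i-\mu_p|+|\mu_j-\mu_p|\big).$$

*Then $x_{ii}\ge0$ for $i\le p$, $x_{ii}\le0$ for $i>p$, and*

$$\mathrm{Tr}[G(P-Q)]=\sum_{i,j}w_{ij}x_{ij}^2. \tag{2.1}$$

*Moreover, $\mathrm{Tr}[GQ]\le\mu_1+\cdots+\mu_p$, with equality if and only if $Q$ is dominant for $G$.*

*Proof.* Let $X=P-Q$. Then $Xu_i=(I-Q)u_i$ for $i\le p$ and $Xu_i=-Qu_i$ for $i>p$. An orthogonal projector $R$ satisfies $u^TRu=\|Ru\|^2$. Hence $x_{ii}=\|Xu_i\|^2$ for $i\le p$ and $x_{ii}=-\|Xu_i\|^2$ for $i>p$. Since $\mathrm{Tr}\,X=0$,

$$\mathrm{Tr}[GX]=\sum_i(\mu_i-\mu_p)\,x_{ii}=\sum_i|\mu_i-\mu_p|\,\|Xu_i\|^2.$$

This is (2.1), because $\|Xu_i\|^2=\sum_jx_{ij}^2$ and $x_{ij}=x_{ji}$. The sum is nonnegative. It vanishes exactly when $Qu_i=Pu_i$ for all $i$ with $\mu_i\ne\mu_p$, that is, when $Q$ is dominant. Finally, $\mathrm{Tr}[GP]=\mu_1+\cdots+\mu_p$. □

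## 3. Existence and uniqueness of a maximizer

Let $\beta$ be the sum of the $p$ smallest eigenvalues of $B$, and $\gamma$ the sum of the $p$ largest. Lemma 2.1, applied to $-B$ and $B$, shows that these are the minimum and maximum of $b$ on $\mathcal P$. From now on we assume only that the denominator in (1.1) is always positive, that is,

$$\beta>0. \tag{3.1}$$

This holds if $B$ is positive semi-definite with rank greater than $n-p$, since fewer than $p$ eigenvalues then vanish. The further hypothesis of [9] that $A$ and $B$ have no common null vector is not needed.

A small example shows what can be expected. Take $p=1$ and

$$A=B=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad\text{so that}\qquad f(\rho)=\max\{1-\rho,\ 2(1-\rho)\}.$$

Every unit vector is a maximizer, and $f$ has a corner at its root. Thus uniqueness and differentiability need conditions even for positive definite matrices.

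**Proposition 3.1.** *Assume (3.1), and let $\mu_1(\rho)\ge\cdots\ge\mu_n(\rho)$ be the eigenvalues of $G(\rho)$.*

1. *The function $f$ is continuous, convex and strictly decreasing, and it has exactly one root $\rho_*$.*
2. *The maximum (1.1) exists and equals $\rho_*$. It is attained at $V$ if and only if $VV^T$ is dominant for $G(\rho_*)$.*
3. *The maximizer is unique up to an orthogonal transformation of its columns if and only if $p=n$ or $\mu_p(\rho_*)>\mu_{p+1}(\rho_*)$.*

*Proof.* By Lemma 2.1,

$$f(\rho)=\max_{Q\in\mathcal P}\ [\,a(Q)-\rho\,b(Q)\,], \tag{3.2}$$

and the maximum is attained exactly at the dominant projectors of $G(\rho)$. So $f$ is a maximum of affine functions with slopes in $[-\gamma,-\beta]$. It is therefore convex, and

$$\beta t\le f(\rho)-f(\rho+t)\le\gamma t\qquad(t\ge0). \tag{3.3}$$

Hence $f$ is continuous and decreases strictly from $+\infty$ to $-\infty$, which proves (1).

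At the root, (3.2) says that $a(Q)\le\rho_*b(Q)$, with equality exactly when $Q$ is dominant for $G(\rho_*)$. Division by $b(Q)>0$ gives (2). Part (3) is the criterion for uniqueness of the dominant projector. □

Replacing $A$ by $-A$ gives the corresponding result for the minimum. A constraint $V^TCV=I$ with $C$ positive definite is reduced to (1.1) by the substitution $V=C^{-1/2}W$, which preserves the rank and semi-definiteness of $B$.

The optimality condition of [9, Section 5] is also contained in part (2). Any maximizer can be transformed into a matrix $U$ of leading eigenvectors, and then $G(\rho_*)U=U\Lambda$ with $\Lambda$ diagonal and $\mathrm{Tr}\,\Lambda=f(\rho_*)=0$.

## 4. The scalar equation

Proposition 3.1 reduces (1.1) to the equation $f(\rho)=0$. We now bracket its root, differentiate $f$, and examine Newton's method. Only Section 4.2 is needed to finish the proof of the trace ratio theorem.

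### 4.1. Location of the root

The bounds of [9, Propositions 4.2 and 4.3] follow directly.

**Proposition 4.1.** *Assume (3.1), and let $\alpha$ be the sum of the $p$ largest eigenvalues of $A$. Then $\rho_*$ lies in the closed interval with endpoints $\alpha/\gamma$ and $\alpha/\beta$. If $B$ is positive definite and $\lambda_1\ge\cdots\ge\lambda_n$ are the eigenvalues of the pencil $(A,B)$, then also $\lambda_p\le\rho_*\le\lambda_1$.*

*Proof.* By (3.3), $\alpha=f(0)-f(\rho_*)=\theta\rho_*$ for some $\theta\in[\beta,\gamma]$. This gives the first claim.

For the second, let $z_1,\dots,z_n$ be corresponding $B$-orthonormal eigenvectors of the pencil. Expansion in this basis gives $v^TAv\le\lambda_1v^TBv$ for all $v$, and $v^TAv\ge\lambda_pv^TBv$ on $\mathrm{span}(z_1,\dots,z_p)$. Sum the first inequality over the columns of a maximizer, and the second over an orthonormal basis of that span. □

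### 4.2. Differentiation of $f$

Fix $\rho$ and $t\ne0$. We use Lemma 2.1 with $G=G(\rho)$, and write $b_{ij}=u_i^TBu_j$ and $J=\{i:\mu_i=\mu_p\}$.

The vectors $u_i$, $i\in J$, may be any orthonormal basis of their eigenspace. Choose them so that the block $(b_{ij})_{i,j\in J}$ is diagonal and $tb_{ii}$ is nondecreasing in $i\in J$. One basis serves for all $t>0$ and another for all $t<0$. Denote the resulting dominant projector $P$ by $P_+$ or $P_-$ accordingly.

Let $c_{ij}$ be the entries of $B-b_{pp}I$ in this basis. For every $Q\in\mathcal P$, identity (2.1) and $\mathrm{Tr}[P-Q]=0$ give

$$\mathrm{Tr}[(G-tB)(Q-P)]=\sum_{i,j}\big(t\,c_{ij}x_{ij}-w_{ij}x_{ij}^2\big). \tag{4.1}$$

We bound the terms one at a time.

- If $w_{ij}>0$, completing the square shows that the term is at most $t^2c_{ij}^2/(4w_{ij})$.
- If $w_{ij}=0$, then $i,j\in J$. The term is zero for $i\ne j$. For $i=j$ it is the product of $t(b_{ii}-b_{pp})$ and $x_{ii}$. These factors are respectively $\le0$ and $\ge0$ when $i\le p$, and the reverse when $i>p$. So the term is at most zero.

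By (3.2), the maximum over $Q$ of the left side of (4.1) is $f(\rho+t)-f(\rho)+t\,b(P)$. This maximum is nonnegative, since $Q=P$ is allowed. We have shown that

$$0\ \le\ f(\rho+t)-f(\rho)+t\,b(P_\pm)\ \le\ K_\pm t^2,\qquad K_\pm=\sum_{w_{ij}>0}\frac{c_{ij}^2}{4w_{ij}}. \tag{4.2}$$

Here $\pm$ is the sign of $t$, and $K_\pm$ depends on $\rho$ and on this sign but not on $|t|$. This estimate yields the rest of the theorem.

**Proposition 4.2.** *At every $\rho$ the one-sided derivatives of $f$ exist and are*

$$f'_+(\rho)=-\min_Q b(Q),\qquad f'_-(\rho)=-\max_Q b(Q),$$

*where $Q$ ranges over the dominant projectors of $G(\rho)$. Thus $f$ is differentiable at $\rho$ if and only if $\mathrm{Tr}[V(\rho)^TBV(\rho)]$ is the same for all choices of $V(\rho)$, and then (1.3) holds. This is the case in particular if $p=n$ or $\mu_p(\rho)>\mu_{p+1}(\rho)$.*

*Proof.* Dividing (4.2) by $t$ and letting $t\to0^\pm$ gives $f'_\pm(\rho)=-b(P_\pm)$. For any dominant $Q$, (3.2) gives $f(\rho+t)\ge f(\rho)-t\,b(Q)$ for all $t$. Hence $b(P_+)\le b(Q)\le b(P_-)$. □

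The derivations in [9] suppose that the eigenvalues are simple, that a contour separates the first $p$ of them from the others, or that $V(\rho)$ is differentiable. The first two suppositions give a gap, and the third makes $f=\mathrm{Tr}[V^TGV]$ differentiable. Proposition 4.2 therefore covers all three.

### 4.3. Convergence of Newton's method

Start from any $\rho_0\le\rho_*$, for instance any value of the ratio. At step $k$, take any dominant projector $Q_k$ of $G(\rho_k)$ and set

$$\rho_{k+1}=\frac{a(Q_k)}{b(Q_k)}=\rho_k+\frac{f(\rho_k)}{b(Q_k)}. \tag{4.3}$$

This is the iteration of [12] and [9], with exact eigenvectors. By Proposition 4.2 it is a Newton step wherever $f$ is differentiable.

Zhang, Liao and Ng proved global linear convergence, and local quadratic convergence when $\mu_p(\rho_*)>\mu_{p+1}(\rho_*)$ [14]. Without that gap they proved superlinear convergence [15]. See [6, Section 2] for a summary. Because the remainder in (4.2) is quadratic, the values $\rho_k$ converge quadratically with or without the gap.

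**Proposition 4.3.** *Assume (3.1). Let $\varepsilon_k=\rho_*-\rho_k$, and let $K_-$ be the constant of (4.2) at $\rho=\rho_*$. Then, for all $k\ge0$,*

$$0\le\varepsilon_{k+1}\le\min\Big\{\Big(1-\frac\beta\gamma\Big)\varepsilon_k,\ \ \frac{4K_-}{\beta}\,\varepsilon_k^2\Big\}.$$

*Proof.* The errors are nonnegative by Proposition 3.1. The linear bound follows from (4.3), since $f(\rho_k)\ge\beta\varepsilon_k$ by (3.3) and $b(Q_k)\le\gamma$.

The affine function $\ell(\rho)=a(Q_k)-\rho\,b(Q_k)$ satisfies $\ell\le f$, with equality at $\rho_k=\rho_*-\varepsilon_k$. Therefore

$$b(Q_k)\,\varepsilon_{k+1}=-\ell(\rho_*)=\ell(\rho_*-2\varepsilon_k)-2\ell(\rho_*-\varepsilon_k)\le f(\rho_*-2\varepsilon_k)-2f(\rho_*-\varepsilon_k).$$

By (4.2), $f(\rho_*-2\varepsilon_k)\le2\varepsilon_kb(P_-)+4K_-\varepsilon_k^2$ and $f(\rho_*-\varepsilon_k)\ge\varepsilon_kb(P_-)$. The right side is thus at most $4K_-\varepsilon_k^2$. Divide by $b(Q_k)\ge\beta$. □

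This proposition concerns the values $\rho_k$, not the subspaces. The constant $K_-$ can be large when another eigenvalue of $G(\rho_*)$ is close to $\mu_p(\rho_*)$ without being equal to it.

### 4.4. Relation to earlier proofs

The ingredients used above are known. The inequality in Lemma 2.1 is due to Fan [5]. Subtracting $\mu_p$ is a standard way to prove it with its equality case; see, e.g., [1, Theorem 1.1]. Controlling the deficit by the square of $P-Q$ is a device from mathematical physics [2]. In the presence of a gap it is the curvature lemma of Vu and Lei [11], who also balance it against a linear perturbation term. The passage from a ratio to a root is Dinkelbach's [4]. Diagonalizing a perturbation on a multiple eigenspace is the usual first step of degenerate perturbation theory [8].

The corrected statements are known as well. The description of the maximizers and the role of the gap appear in [14], and [6, Example 3] shows non-uniqueness. One-sided derivatives of eigenvalue sums are given in [7, 10]. We have not seen Proposition 4.3 stated without a gap, although its asymptotic rate could also be deduced from Rellich's theorem on analytic eigenvalue branches [8].

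The contribution here is the proof, and specifically the termwise estimate of (4.1). The earlier arguments examine the eigenproblem as $\rho$ moves. They differentiate eigenvectors [9, 13] or a resolvent [9], or, in the usual proof of Danskin's theorem, extract a convergent subsequence of maximizers. The alternative in [7, 10] uses subdifferential calculus. Each of these is an additional tool beyond Fan's principle.

Section 4.2 works in a fixed eigenbasis of the single matrix $G(\rho)$. The only estimate it adds to Lemma 2.1 is $sx-wx^2\le s^2/(4w)$ for $w>0$. It also gives more than Danskin's theorem, whose remainder is $o(t)$ rather than an explicit bound valid for all $t$. Dinkelbach's step was already very short. We have only run it from the root to the maximum, so that it supplies the existence of a maximizer too.

## 5. Conclusion

When the denominator is positive, the trace ratio theorem follows from two uses of identity (2.1). Its sign gives the optimal value and all the maximizers. Completing its squares gives the one-sided derivatives of $f$ with a quadratic remainder. A tie between the $p$-th and $(p+1)$-st eigenvalues at the root destroys uniqueness and may destroy differentiability, but the values computed by the exact Newton iteration still converge quadratically.
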